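\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\bX}{\bar{X}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}

\title[The Mean of a Rough Fractional Diffusion with Unknown Drift]{Optimal Estimation of the Mean of an Ergodic Rough Fractional Diffusion with Unknown Symmetric Drift under Continuous Observations}
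\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study estimation of the stationary mean of a $d$-dimensional ergodic equation driven by fractional Brownian motion with $H<1/2$, observed on $[0,T]$. For a linear drift the efficient rate is known to be $T^{1-H}$. We add an unknown odd, compactly supported nonlinearity of H\"older smoothness $\beta>1$ and find the minimax exponent for all $H$, $\beta$ and $d$. Below the critical dimension $4+4H(\beta+1)/(1-2H)$, the mean can be estimated with the same rate and variance as if the shape of the drift were known. Above it, the minimax rate is polynomially slower, but still faster than $\sqrt T$. Without symmetry, the rate is $\sqrt T$.
\end{abstract}

\maketitle

\section{Introduction}
Let $X$ solve the $d$-dimensional stochastic differential equation (SDE)
\begin{equation}\label{SDE}
\mathrm{d}X_t=b(X_t-\mu)\dd t+\sigma\dd B_t,\quad X_0=x_0,\quad t\in[0,T],
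\end{equation}
where $B$ is a fractional Brownian motion (fBm) with Hurst parameter $H<1/2$ and the restoring force $b$ is odd and dissipative. Then $\mu$ is the mean of the stationary distribution. We want to estimate $\mu$ from the whole path as $T\to\infty$, when the function $b$ is unknown. As usual under continuous observations, $H$ and $\sigma>0$ are treated as known.

For the fractional Ornstein-Uhlenbeck (fOU) process, that is, $d=1$ and $b(x)=-\alpha x$, the maximum likelihood estimators of $\alpha$ and $\alpha\mu$ converge at the rate $\sqrt T$ when $\mu\neq0$, see \cite{TXY}. Chiba and Takabatake \cite{CT} found that $\mu$ itself has the faster efficient rate $T^{1-H}$, with an efficient variance that is not increased by ignorance of $\alpha$. For nonlinear drifts with finitely many parameters, Local Asymptotic Normality (LAN) is studied in \cite{LNT} for $H>1/2$ and in \cite{Chiba} for $1/4<H<1/2$, where the rate $T^{1-H}$ also appears. Nonparametric work has dealt with the drift for $H>1/2$ \cite{CM} and with the stationary density \cite{ANPS}, at rates slower than $\sqrt T$. To our knowledge, it has been open whether the fast rate is more than a feature of correctly specified parametric models.

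For independent data, the corresponding question is Stein's problem \cite{Stein}. Its answer is that a centre of symmetry can be estimated adaptively, that is, as well as if the shape of the distribution were known \cite{Stone,Bickel}. In the related problem of a shifted symmetric signal in white noise, the smoothness of the shape affects only the second-order term of the risk \cite{DGT}. We show that the answer for (\ref{SDE}) is different.

Let $b$ be an unknown linear map plus an unknown odd function of H\"older smoothness $\beta>1$ with support in a given ball. Our results are the following.
\begin{enumerate}
\item The minimax rate of estimating $\mu$ is $T^{\zeta_*+o(1)}$, where
\begin{equation}\label{zeta}
\zeta_*:=\min\left\{1-H,\ \frac12+\frac{\beta+1/(2H)}{2\beta+1/H+d-2}\right\}>\frac12 .
\end{equation}
\item A uniformly adaptive, asymptotically efficient estimator exists if $d<d_*$, and none exists if $d>d_*$, where
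\begin{equation}\label{dstar}
d_*:=4+\frac{4H(\beta+1)}{1-2H}.
\end{equation}
Thus adaptation is possible for all $H<1/2$ and $\beta>1$ if and only if $d\le4$.
\item If the nonlinearity is not required to be odd, the minimax rate for the stationary mean is $\sqrt T$ in every dimension.
\end{enumerate}

The two terms in (\ref{zeta}) arise as follows. If we average (\ref{SDE}) over time and replace $b$ by a guess $b'$, the noise causes an error of order $T^{H-1}$. The wrong guess causes no bias, by symmetry. However, the time average of $(b-b')(X_t-\mu)$ does not inherit the antipersistence of the noise. It fluctuates like $T^{-1/2}$ times a norm of $b-b'$ of smoothness $-1/(2H)$, so the unresolved part of $b$ acts as a weak additional white noise. Adaptation therefore fails through variance, whereas the familiar failures of semiparametric information bounds \cite{RB} come from bias.

For the upper bound we estimate $b$ in this weak norm by a Newton-type iteration. Its correction terms are built by steering the process with Girsanov's theorem. For the lower bound we show that a small, rapidly oscillating odd function can imitate a constant drift along the observed path, although it has mean zero under the stationary distribution.

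Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:pre} collects facts about the SDE. The theorems are stated in Section~\ref{sec:main}, compared with the H\'ajek-Le Cam bound in Section~\ref{sec:eff}, and proved in Section~\ref{sec:proof}.

\section{Notation}\label{sec:not}
Fix $H\in(0,1/2)$, $d\ge1$, $\beta>1$, $0<\kappa<L$ and $R\ge1$. A map $a:\R^d\to\R^d$ is called \emph{dissipative} if $\langle a(x)-a(y),x-y\rangle\le-\kappa|x-y|^2$ for all $x,y$.
\begin{enumerate}
\item Let $\Sigma$ be the set of dissipative maps $b(x)=-Ax+f(x)$ such that
\[
\|A\|_{\mathrm{op}}\le L,\qquad \|f\|_{C^\beta}\le L,\qquad f(-x)=-f(x),\qquad f(x)=0\ \text{ for }|x|\ge R,
\]
where $\|\cdot\|_{C^\beta}$ is the usual H\"older norm. This set is compact for the metric $\Lip(b-b')$. Put $\Theta:=\{|\mu|\le R\}\times\Sigma$. For $\theta=(\mu,b)$, let $a_\theta:=b(\cdot-\mu)$ and let $P_\theta^T$ be the law of the solution of (\ref{SDE}).
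\item Set
\[
\nu:=\frac1{2H}>1,\qquad \bb:=\beta+\nu>2,\qquad \rho:=\frac{\bb}{2\bb+d-2},\qquad N_T:=T^{1/(2\bb+d-2)}.
\]
Then $\zeta_*=\min\{1-H,1/2+\rho\}$, and $\rho-(1/2-H)$ has the sign of $d_*-d$. Moreover,
\begin{equation}\label{NT}
N_T^{\bb}=T^\rho,\qquad N_T^{d/2}T^{-1/2}=N_T^{1-\bb},\qquad N_T^d\le T.
\end{equation}
\item The components of $B$ are independent, and we write
\[
B_t=c_H\int_\R\{(t-r)_+^{H-1/2}-(-r)_+^{H-1/2}\}\dd Z_r
\]
with a two-sided Wiener process $Z$. Let $(\cG_r)$ be the filtration of the increments of $Z$. We write $\E_r$ and $\PP_r$ for conditioning on $\cG_r$, and $D_r$ for the Malliavin derivative with respect to $Z$. The smaller filtration generated by $X$ is $(\cF_t)$. For $r>0$, put $k(r):=r^{H-1/2}/(1+r)$. This function is decreasing and integrable.
\item Let $h=\sum_{N=1,2,4,\dots}h_N$ be the Littlewood-Paley decomposition of a Lipschitz function $h$. The spectrum of $h_1$ lies in $\{|\xi|\le2\}$, and that of $h_N$, $N\ge2$, lies in $\{N/2\le|\xi|\le2N\}$. For $s\ge0$, define a seminorm of smoothness $-s$ by
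\[
[h]_s:=\|\nabla h_1\|_\infty+\sum_{N\ge2}N^{-s}\|h_N\|_\infty .
\]
It is translation invariant and bounded by a constant times $\Lip(h)$.
\end{enumerate}
We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_T$ for the norm of $L^2[0,T]$, and $\mathrm{e}_1$ for the first unit vector. The abbreviation w.h.p.\ means ``with probability tending to one as $T\to\infty$''. Such statements, the symbols $O_\PP$ and $o_\PP$, and the constants in $\lesssim$ are always uniform in the drifts under consideration and in $x_0$ in a bounded set. They may depend on fixed auxiliary exponents such as $p$ and $\epsilon$. In Sections~\ref{sec:pre} and \ref{sec:proof} we take $\sigma=1$, since a general $\sigma$ only changes constants.

\section{Preliminary Results of Rough Fractional Diffusions}\label{sec:pre}
In this section $X$ solves $\mathrm{d}X_t=a(X_t)\dd t+\mathrm{d}B_t$, $X_0=x_0$. The drift $a$ is dissipative and $C^1$, and $\Lip(a)+|a(0)|$ is bounded by a fixed constant.

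\subsection{Stationary Solution}
The stationary fOU process with unit mean reversion is $O_t=\int_{-\infty}^t\omega(t-r)\dd Z_r$, where
\[
\omega(r):=c_H\Big(r^{H-1/2}-\int_0^re^{-(r-u)}u^{H-1/2}\dd u\Big).
\]
We have $|\omega|\lesssim k$, and $\int_0^\tau\omega^2\asymp\tau^{2H}$ for $\tau\le1$. The stationary solution is $\bX=O+y$, where $y$ is the unique solution of $\dot y=a(y+O)+O$ on $\R$ with subexponential growth, see \cite{GKN}. Dissipativity gives $|y_t|\lesssim1+\int_{-\infty}^te^{-\kappa(t-r)}|O_r|\dd r$, and hence
\begin{equation}\label{contract}
\|\bX_t\|_p\lesssim1,\qquad |X_t-\bX_t|\le e^{-\kappa t}|x_0-\bX_0|.
\end{equation}
The increments of $X$ and $\bX$ over a time $\tau\le1$ have $L^p$ norm $\lesssim\tau^H$. Let $\pi$ be the law of $\bX_0$. If $a=a_\theta$, changing the sign of $Z$ changes the sign of $\bX-\mu$, so $\pi$ is symmetric about $\mu$.

Differentiating the equation for $y$ gives, for $r<t$,
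\[
D_r\bX_t=\omega(t-r)I_d+Y_{r,t},\qquad \partial_tY_{r,t}=\nabla a(\bX_t)D_r\bX_t+\omega(t-r)I_d,\qquad Y_{r,r}=0.
\]
By dissipativity, $|Y_{r,t}|\lesssim\int_r^te^{-\kappa(t-u)}k(u-r)\dd u$. This yields the deterministic bounds
\begin{equation}\label{mall}
|D_r\bX_t|+|Y_{r,t}|+|\partial_tY_{r,t}|\lesssim k(t-r),\qquad |Y_{r,t}|\lesssim(t-r)^{H+1/2}.
\end{equation}
For a smooth Lipschitz function $g$, the Clark-Ocone formula \cite{Nualart} reads
\begin{equation}\label{CO}
g(\bX_t)=\pi(g)+\int_{-\infty}^t\cD_{r,t}[g]\dd Z_r,\qquad \cD_{r,t}[g]:=\E_r[\nabla g(\bX_t)D_r\bX_t].
\end{equation}

Let $I^{1/2-H}$ denote convolution with $r_+^{-1/2-H}$. The Hardy-Littlewood-Sobolev inequality states that
\begin{equation}\label{HLS}
\|I^{1/2-H}v\|_{L^2}\lesssim\|v\|_{L^{1/(1-H)}}.
\end{equation}
Adding an adapted drift $v$ to $B$ amounts to adding a constant multiple of the drift $I^{1/2-H}v$ to $Z$. So (\ref{HLS}) controls the corresponding Girsanov density.

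\begin{lemma}\label{lem:shift}
Let $\epsilon\in(0,1)$ and $r\le1$, and let $x,z$ range over a bounded set.
\begin{enumerate}
\item[(i)] $\PP_{t-1}[\bX_t\in E]\lesssim\mathrm{Leb}(E)^{1-\epsilon}$ for every Borel set $E$.
\item[(ii)] $\pi(\{y:|y-x|\le r\})\gtrsim r^{2d}$.
\item[(iii)] The laws of $(\bX_u)_{u\in[t,t+1]}$ and $(\bX_u+z)_{u\in[t,t+1]}$ are at total variation distance $\lesssim|z|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\phi_u=\min\{(u-t+1)_+,1\}$. Up to time $t+1$, the process $\bX+z\phi$ solves the equation for $\bX$ with an additional adapted drift. This drift vanishes before $t-1$ and has size $\lesssim|z|$. Girsanov's theorem and Pinsker's inequality give (iii). Girsanov's theorem and H\"older's inequality give
\[
\PP_{t-1}[\bX_t\in E]^{1/(1-\epsilon)}\lesssim\PP_{t-1}[\bX_t\in E+z].
\]
Integrating over $|z|\le1$ proves (i). By (\ref{contract}), some ball $E$ of radius $r$ centred in a fixed bounded set has $\pi(E)\gtrsim r^d$. Taking $\epsilon=1/2$ and expectations proves (ii).
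\end{proof}

\subsection{Representation of Likelihood Ratio}
We recall some facts from \cite[Chapter 5]{Nualart} and \cite{NO}. There is an $(\cF_t)$-Wiener process $W$ with $B_t=\int_0^tK(t,r)\dd W_r$, where
\begin{equation}\label{K}
|K(t,r)|\lesssim(t-r)^{H-1/2}+r^{H-1/2},\qquad|\partial_tK(t,r)|\lesssim(t-r)^{H-3/2}.
\end{equation}
For a suitable constant $\bar d_H>0$, the transformation
\[
Q_t[v]:=\int_0^t\ell_t(u)v_u\dd u,\qquad \ell_t(u):=\bar d_H^{-1}(t-u)^{-1/2-H}(u/t)^{1/2-H}\one_{(0,t)}(u),
\]
satisfies $\int_0^tK(t,r)Q_r[v]\dd r=\int_0^tv_u\dd u$. For a function $h$ on $\R^d$, we abbreviate $Q[h(X)]$ to $Q[h]$. If $h$ is Lipschitz, the log-likelihood ratio of the drift $a+h$ against $a$ is
\begin{equation}\label{LR}
\int_0^T\langle Q_t[h],\mathrm{d}W_t\rangle-\frac12\|Q[h]\|_T^2 .
\end{equation}
This formula holds for all Lipschitz drifts, dissipative or not. As computed in \cite{CT},
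\begin{equation}\label{lambda}
\|Q[1]\|_T^2=\frac{T^{2-2H}}{\lambda_H},\qquad\lambda_H:=\frac{2H\Gamma(3-2H)\Gamma(H+1/2)}{\Gamma(3/2-H)}.
\end{equation}
The definition of $Q$ and (\ref{contract}) give
\begin{equation}\label{Qtriv}
|Q_t[v]|\lesssim t^{1/2-H}\|v\|_\infty,\qquad|Q_t[h(X)-h(\bX)]|\lesssim\frac{\Lip(h)|x_0-\bX_0|}{1+t}.
\end{equation}

Local averages of $v$ can be recovered from $Q[v]$. Fix a probability density $\eta\in C_c^\infty(0,1)$. For $\tau\le1/4$ and $u\ge2$, put $\eta_u(t):=\tau^{-1}\eta((t-u)/\tau)$ and $\Lambda_u(r):=-\int_r^\infty\eta_u'(t)K(t,r)\dd t$. Then $\Lambda_u$ vanishes after $u+\tau$, and
\begin{equation}\label{inv}
\int\eta_u(t)v_t\dd t=\int_0^{u+\tau}\Lambda_u(r)Q_r[v]\dd r,\qquad|\Lambda_u(r)|\lesssim(\tau+|u-r|)^{H-3/2}.
\end{equation}
The identity is an integration by parts. For $r\ge u-\tau$, the bound follows from the first inequality in (\ref{K}). For $r<u-\tau$, it follows from the second, because $\Lambda_u(r)=\int\eta_u(t)\partial_tK(t,r)\dd t$.

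\subsection{Estimating Equation for the Mean}
Let $w_T$ be the probability density on $[0,T]$ proportional to $(t(T-t))^{1/2-H}$. By \cite{NVV},
\begin{equation}\label{NVV}
\int_0^Tw_T\dd B\sim\mathcal N(0,\lambda_HT^{2H-2}I_d).
\end{equation}
For a guess $b'\in\Sigma$, let $\mu_T[b']$ be the solution $z$ of
\[
\int_0^Tw_T(t)b'(X_t-z)\dd t=\int_0^Tw_T\dd X:=-\int_0^Tw_T'(t)X_t\dd t .
\]
The left side is continuous and strongly monotone in $z$, so there is exactly one solution. If $a=a_\theta$, the mean value theorem gives
\begin{equation}\label{esteq}
\cA_T(\mu_T[b']-\mu)=\int_0^Tw_T\dd B+\int_0^Tw_T(t)(b-b')(X_t-\mu)\dd t,
\end{equation}
where
\[
\cA_T:=-\int_0^T\!\!\int_0^1w_T(t)\nabla b'\big(X_t-\mu-r(\mu_T[b']-\mu)\big)\dd r\dd t,\qquad\|\cA_T^{-1}\|_{\mathrm{op}}\le\kappa^{-1}.
\]

\section{Main Results}\label{sec:main}
Recall $\zeta_*$ and $d_*$ from (\ref{zeta}) and (\ref{dstar}). In what follows, infima are over all estimators based on $(X_t)_{t\in[0,T]}$. The first theorem identifies the minimax exponent.

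\begin{theorem}\label{thm:rate}
For all $H\in(0,1/2)$, $\beta>1$ and $d\ge1$,
\[
\lim_{T\to\infty}\inf_{\widehat\mu_T}\sup_{\theta\in\Theta}P_\theta^T\big[|\widehat\mu_T-\mu|>T^{-\zeta}\big]=
\begin{cases}0&\text{if }\zeta<\zeta_*,\\1&\text{if }\zeta>\zeta_*.\end{cases}
\]
The second assertion remains true if $A=\alpha I_d$ with a known $\alpha\in(\kappa,L]$ and $f$ is restricted to an arbitrarily small $C^\beta$-ball around zero.
\end{theorem}

Below the critical dimension we also obtain the limit distribution. Define
\[
\cA(b):=-\E[\nabla b(\bX_0-\mu)],\qquad\mathcal I(b):=(\sigma^2\lambda_H)^{-1}\cA(b)^*\cA(b).
\]
These matrices do not depend on $\mu$, and they are invertible by dissipativity.

\begin{theorem}\label{thm:adapt}
If $d<d_*$, there is an estimator $\widehat\mu_T$, not depending on $b$, such that
\[
T^{1-H}\cA(b)(\widehat\mu_T-\mu)\to\mathcal N(0,\sigma^2\lambda_HI_d)
\]
in law as $T\to\infty$, uniformly in $\theta\in\Theta$.
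\end{theorem}

The benchmark for this limit is the model in which $b$ is known.

\begin{theorem}\label{thm:LAN}
For $b\in\Sigma$, $|\mu|<R$ and $u\in\R^d$, we have under $P^T_{(\mu,b)}$
\[
\log\frac{\mathrm{d}P^T_{(\mu+T^{H-1}u,\,b)}}{\mathrm{d}P^T_{(\mu,b)}}=\langle u,\Delta_T\rangle-\frac12\langle u,\mathcal I(b)u\rangle+o_\PP(1),\qquad\Delta_T\sim\mathcal N(0,\mathcal I(b)).
\]
\end{theorem}

For $d=1$, $H>1/4$ and smoother $b$, this expansion is contained in \cite{Chiba}. The last theorem shows that the symmetry assumption cannot be dropped.

\begin{theorem}\label{thm:nosym}
Define $\Theta'$ as $\Theta$, but without requiring $f$ to be odd. Let $\mathsf m(\theta)$ be the mean of the stationary distribution. Then $T^{-1}\int_0^TX_t\dd t=\mathsf m(\theta)+O_\PP(T^{-1/2})$ on $\Theta'$, and for some $c>0$,
\[
\varliminf_{T\to\infty}\inf_{\widehat{\mathsf m}_T}\sup_{\theta\in\Theta'}P_\theta^T\big[|\widehat{\mathsf m}_T-\mathsf m(\theta)|>cT^{-1/2}\big]>0 .
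\]
\end{theorem}

\begin{remark}[\textit{Scope of the results}]
For $d\ge d_*$ we determine the rate only up to a factor $T^{o(1)}$. In particular, we do not decide whether adaptation is possible at $d=d_*$. Our estimators use the constants that define $\Sigma$, and they are not designed for fast computation.
\end{remark}

\section{Asymptotic Efficiency and Adaptivity}\label{sec:eff}
Let $\mathsf l\ge0$ be a bounded, continuous, symmetric and quasi-convex loss function, and let $\xi\sim\mathcal N(0,I_d)$. The H\'ajek-Le Cam theorem \cite{IH} states that in a LAN family with information $\mathcal I$, the local asymptotic minimax risk of the normalized error is at least $\E[\mathsf l(\mathcal I^{-1/2}\xi)]$. Apply it to Theorem~\ref{thm:LAN} with the loss $\mathsf l(\cA(b)\,\cdot)$. For $|\mu_0|<R$, $r>0$ and any estimators $\widetilde\mu_T$, even ones that use $b$, we get
\begin{equation}\label{HLC}
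\varliminf_{T\to\infty}\sup_{|\mu-\mu_0|<r}E^T_{(\mu,b)}\big[\mathsf l\big(T^{1-H}\cA(b)(\widetilde\mu_T-\mu)\big)\big]\ge\E\big[\mathsf l(\sigma\lambda_H^{1/2}\xi)\big].
\end{equation}

\subsection{Estimating $\mu$ below the Critical Dimension}
If $d<d_*$, the risk of the estimator in Theorem~\ref{thm:adapt} converges to the right side of (\ref{HLC}) uniformly on $\Theta$. Hence the efficient rate is $T^{1-H}$ and the efficient covariance is $\mathcal I(b)^{-1}$, whether or not $b$ is known. At $d=1$ and $b(x)=-\alpha x$, this covariance is $\sigma^2\lambda_H/\alpha^2$. The bound of \cite{CT} can therefore be attained without knowing that the drift is linear.

\subsection{Estimating $\mu$ above the Critical Dimension}
If $d>d_*$, then $\zeta_*<1-H$. No estimator has the rate $T^{1-H}$ uniformly on a $C^\beta$-neighbourhood of the fOU model, however small. For example, $H=0.1$ and $\beta=2$ give $d_*=5.5$. The exponent is then $9/10$ for $d\le5$, $8/9$ for $d=6$ and $9/11$ for $d=10$. It decreases to $1/2$ as $d\to\infty$.

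\section{Proof of Main Results}\label{sec:proof}
\subsection{Preliminary Results}
The theorems rest on five propositions, which are proved in Sections~\ref{ss:add}--\ref{ss:imit}. The first one says that time averages gain $\nu$ derivatives.

\begin{proposition}\label{prop:add}
Let $a$ be as in Section~\ref{sec:pre}, let $h$ be Lipschitz with $\pi(h)=0$, and let $p\ge2$. For bounded deterministic $w$ and $0\le u\le t$,
\begin{align}
\Big\|\int_0^Tw(r)h(X_r)\dd r\Big\|_p&\lesssim\|w\|_T[h]_\nu+\|w\|_\infty\Lip(h),\label{add1}\\
\big\|Q_t[h(X)\one_{[0,u]}]\big\|_p&\lesssim[h]_{\nu-1}+\Lip(h)/(1+t).\label{add2}
\end{align}
\end{proposition}

The second one allows sample splitting in spite of the memory of the noise.

\begin{proposition}\label{prop:split}
Fix $0\le t_1<t_2<t_3\le1$. Put $S=(t_3-t_2)T$ and
\[
\widetilde X_t:=X_{t_2T+t}-(1-t)_+(X_{t_2T}-x_0),\qquad t\in[0,S].
\]
Let $\iota$ be an $\cF_{t_1T}$-measurable variable with countably many values. If Borel sets of paths $E_{\theta,T}(i)$ satisfy $\sup_{\theta,i}P_\theta^S[E_{\theta,T}(i)]\to0$, then $\widetilde X\notin E_{\theta,T}(\iota)$ w.h.p.
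\end{proposition}

The next two provide an initial estimator of $b$ and a way to improve it. Both estimators take values in a fixed countable subset of $\Sigma$.

\begin{proposition}\label{prop:init}
There are $c>0$ and an estimator $\widehat b\in\Sigma$ such that $\Lip(\widehat b-b)\le T^{-c}$ w.h.p.
\end{proposition}

\begin{proposition}\label{prop:newton}
Fix $c,\epsilon>0$, and let $T^{-1/2}\le\gamma\le T^{-c}$. For each $\theta'=(\mu',b')\in\Theta$ there is an estimator $\widehat b\in\Sigma$ with the following property. Uniformly over the pairs $\theta,\theta'$ with
\begin{equation}\label{hyp}
[b-b']_{\nu-1}\le\gamma,\qquad|\mu-\mu'|\le\min\{T^{-1/2},T^{H-1/2}\gamma\},
\end{equation}
we have w.h.p.\ under $P_\theta^T$
\[
[\widehat b-b]_{\nu-1}\le T^\epsilon(N_T^{1-\bb}+\gamma^2),\qquad[\widehat b-b]_\nu\le T^\epsilon(T^{-1/2}+T^{-\rho}+\gamma^2).
\]
\end{proposition}

The last proposition is the core of the lower bound. Fix a nonzero $\chi\in C_c^\infty(\{x_1>0,|x|<R\})$. For $\varphi\in C_c^\infty(\{|x|<1/2\})$ and $N=N_T$, put $J:=\{j\in\mathbb Z^d:\chi(j/N)\ne0\}$ and
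\[
\psi_j(x):=\chi(j/N)\{\varphi(Nx-j)-\varphi(-Nx-j)\},\qquad\psi_\xi:=\sum_{j\in J}\xi_j\psi_j\quad(\xi\in\R^J).
\]
The $\psi_j$ are odd. For large $T$, their supports are disjoint and lie in $\{|x|<R\}$.

\begin{proposition}\label{prop:imit}
For each $\epsilon>0$, one can choose $\varphi$ such that
\[
\min_{\xi\in\R^J}\big\{N^{2\beta}|\xi|^2+\|Q[1-\psi_\xi]\|_T^2\big\}=O_\PP(T^{1+2\rho+\epsilon}),
\]
uniformly over $\theta=(0,b)$ with $b\in\Sigma$ smooth and $\|\nabla^2b\|_\infty\le N$.
\end{proposition}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:rate}}
For deterministic $b'\in\Sigma$, symmetry gives $\pi((b-b')(\cdot-\mu))=0$. Since $\|w_T\|_\infty\lesssim1/T$, it follows from (\ref{NVV}), (\ref{esteq}) and (\ref{add1}) that
\begin{equation}\label{murate}
|\mu_T[b']-\mu|=O_\PP\big(T^{H-1}+T^{-1/2}[b-b']_\nu\big).
\end{equation}

Fix $\delta\in(0,1/4)$. Cut $[0,\delta T]$ into a fixed number of equal segments, discard every second one, and modify the others as in Proposition~\ref{prop:split}. By that proposition, on each segment we may treat the output of the earlier ones as deterministic. The lengths are proportional to $T$, so no rate changes.

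On the first segment, Proposition~\ref{prop:init} gives $b'$ with $[b'-b]_{\nu-1}\le\gamma_0:=T^{-c}$ w.h.p.\ for some $c>0$. Decrease $c$ so that $\gamma_0^2\ge N_T^{1-\bb}$, and let $0<\epsilon<c/2$.

Suppose that $[b'-b]_{\nu-1}\le\gamma_i$ w.h.p., where $N_T^{1-\bb}\le\gamma_i\le\gamma_0$. On the next segment, solve the estimating equation with this $b'$. Let $\mu'$ be the point closest to the solution in a $T^{-1}$-net of $\{|x|\le R\}$. By (\ref{murate}), $|\mu'-\mu|=O_\PP(T^{H-1}+T^{-1/2}\gamma_i)$. Since $\gamma_i\to0$ and $\gamma_i\sqrt T\to\infty$, condition (\ref{hyp}) holds w.h.p. On the following segment, Proposition~\ref{prop:newton} gives a new $b'$ with accuracy
\[
\gamma_{i+1}:=T^\epsilon(N_T^{1-\bb}+\gamma_i^2)\le T^\epsilon N_T^{1-\bb}+\gamma_i^{3/2}\le\gamma_0 .
\]
After a number of rounds that does not depend on $T$, we reach $\gamma_i\le2T^\epsilon N_T^{1-\bb}$. As $\bb>2$, we have $N_T^{2-2\bb}\le T^{-\rho}$. So one more round gives $\widehat b$ with
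\begin{equation}\label{bfinal}
[\widehat b-b]_\nu\le T^{4\epsilon}(T^{-1/2}+T^{-\rho})\quad\text{w.h.p.}
\end{equation}

Finally, let $\widehat\mu_T$ solve the estimating equation with $\widehat b$ on the modified segment $[2\delta T,T]$. By (\ref{murate}), its error is $O_\PP(T^{4\epsilon-\zeta_*})$. Since $\epsilon$ is arbitrary, the upper bound follows.

\subsection{Proof of Theorem~\ref{thm:adapt}}
First let $b'$ be deterministic with $[b-b']_\nu=o(T^{H-1/2})$. The last term of (\ref{esteq}) is then $o_\PP(T^{H-1})$. The seminorm $[\cdot]_\nu$ is continuous on the compact set $\Sigma-\Sigma$ and vanishes there only at zero, so $\Lip(b-b')\to0$. The gradients of the elements of $\Sigma$ are uniformly equicontinuous. Hence (\ref{murate}) gives
\[
\cA_T=-\int_0^Tw_T(t)\nabla b(X_t-\mu)\dd t+o_\PP(1)=\cA(b)+o_\PP(1).
\]
For the second equality, approximate $\nabla b$ uniformly by Lipschitz functions and use (\ref{add1}). Thus
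\begin{equation}\label{expan}
\cA(b)(\mu_T[b']-\mu)=\int_0^Tw_T\dd B+o_\PP(T^{H-1}).
\end{equation}

If $d<d_*$, then $\rho>1/2-H$, so the bound (\ref{bfinal}) is $o(T^{H-1/2})$ for small $\epsilon$. By Proposition~\ref{prop:split}, the estimator $\widehat\mu_T$ satisfies (\ref{expan}) with $S=(1-2\delta)T$ in place of $T$ and $\widetilde B:=\widetilde X-x_0-\int_0^\cdot a_\theta(\widetilde X_t)\dd t$ in place of $B$. The process $\widetilde B$ differs from $B_{2\delta T+\cdot}-B_{2\delta T}$ by a drift that is $O_\PP(1)$ on $[0,1]$ and zero afterwards. This drift contributes $O_\PP(1/T)$.

By (\ref{NVV}), we obtain uniform convergence in law with the variance multiplied by $(1-2\delta)^{2H-2}$. Because the convergence is uniform, we may let $\delta=\delta_T$ tend to zero slowly enough, which removes this factor.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:rate}}
Let $\zeta>\zeta_*$. We construct a prior on $b$ that lies in the required class w.h.p. Write $\Pi_v$ for the mixture law of $X$ when $\mu=v\mathrm{e}_1$. We shall show that
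\begin{equation}\label{TV}
\|\Pi_v-\Pi_0\|_{\mathrm{TV}}\to0\quad\text{whenever }0\le v=O(T^{-\zeta}).
\end{equation}
This suffices. Indeed, for fixed $n$ and $v_i=3iT^{-\zeta}$, $0\le i<n$, the events $\{|\widehat\mu_T-v_i\mathrm{e}_1|\le T^{-\zeta}\}$ are disjoint. So one of them has $\Pi_{v_i}$-probability at most $1/n+o(1)$.

If $\zeta>1-H$, take $b(x)=-\alpha x$. Then (\ref{TV}) follows from (\ref{LR}) and (\ref{lambda}).

Now let $\zeta>1/2+\rho$. Take $\varphi$ from Proposition~\ref{prop:imit} with $\epsilon<2\zeta-1-2\rho$. Let $\vartheta,\vartheta'$ be independent standard Gaussian vectors in $\R^J$, and put
\[
b(x)=-\alpha x+\delta\,\psi_{\vartheta+\vartheta'}(x)\mathrm{e}_1,\qquad\delta:=N^{-\beta}/\log T .
\]
W.h.p.\ all coordinates of $\vartheta$ and $\vartheta'$ are $O(\sqrt{\log T})$. On this event the perturbation has $C^\beta$ norm $o(1)$, so $b\in\Sigma$ and $\|\nabla^2b\|_\infty\le N$.

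Changing $\mu$ also moves the oscillating part of the drift. We therefore move its two halves one at a time, and use each half to hide the motion of the other. Let $\Pi'$ be the mixture law for the drift
\[
-\alpha(x-v\mathrm{e}_1)+\delta\{\psi_\vartheta(x-v\mathrm{e}_1)+\psi_{\vartheta'}(x)\}\mathrm{e}_1=b(x)+g(x)\mathrm{e}_1 .
\]
Here $g:=\alpha v+\delta\{\psi_\vartheta(\cdot-v\mathrm{e}_1)-\psi_\vartheta\}$ does not depend on $\vartheta'$. W.h.p., $\|g\|_\infty\lesssim v$ and $\Lip(g)\lesssim Nv$.

Fix $\vartheta$ and consider the drifts $b+zg\mathrm{e}_1$, $z\in\R$. By (\ref{LR}), the log-likelihood plus the log-density of $\vartheta'$ is a quadratic polynomial in $(z,\vartheta')$. Its quadratic part is
\[
-\tfrac12\big(\|Q[zg+\delta\psi_{\vartheta'}]\|_T^2+|\vartheta'|^2\big).
\]
Integrate out $\vartheta'$. The law of $(\vartheta,X)$ at $z$ then has density $\exp(z\mathcal M-z^2\cJ(g)/2)$ with respect to its law at $z=0$, where $\mathcal M$ does not depend on $z$ and
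\[
\cJ(g):=\min_\xi\big\{\|Q[g+\delta\psi_\xi]\|_T^2+|\xi|^2\big\}.
\]
The map $g\mapsto\cJ(g)^{1/2}$ is a seminorm bounded by $\|Q[g]\|_T$. Apply Proposition~\ref{prop:imit} and (\ref{add2}) at $z=0$, conditionally on $(\vartheta,\vartheta')$. This gives
\begin{align*}
\cJ(g)&\le2\pi(g)^2\cJ(1)+2\|Q[g-\pi(g)]\|_T^2\\
&=O_\PP\big(v^2T^{1+2\rho+\epsilon}\log^2T+v^2N^2T\big)=o_\PP(1),
\end{align*}
because $N\le T^\rho$. The densities have mean one. Taking $z=\pm s^{-2}$, we find
\[
\PP[|\mathcal M|>s,\ \cJ(g)\le s^4]\le2e^{1/2-1/s}\quad\text{for all }s>0 .
\]
Hence $\mathcal M=o_\PP(1)$, and the density at $z=1$ tends to one in probability. By Scheff\'e's lemma, $\|\Pi'-\Pi_0\|_{\mathrm{TV}}\to0$.

To compare $\Pi'$ with $\Pi_v$, translate the path by $-v\mathrm{e}_1$. The two drifts become $b+\delta\{\psi_{\vartheta'}(\cdot+v\mathrm{e}_1)-\psi_{\vartheta'}\}\mathrm{e}_1$ and $b$. The same argument applies with $\vartheta'$ fixed and $\vartheta$ integrated out. This proves (\ref{TV}).

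\subsection{Proof of Theorem~\ref{thm:LAN}}
Put $v=T^{H-1}u$ and $g=\nabla b(\cdot-\mu)+\cA(b)$. The difference of the two drifts is $h=\cA(b)v-gv+o(|v|)$, uniformly on $\R^d$. The function $g$ is bounded and uniformly continuous, and $\pi(g)=0$. So for each $\epsilon>0$ it is the sum of a $\pi$-centred Lipschitz function and a function bounded by $\epsilon$. By (\ref{add2}) and (\ref{Qtriv}),
\[
\E\|Q[g]\|_T^2\le C_\epsilon T+C\epsilon^2T^{2-2H}.
\]
Hence $\E\|Q[h-\cA(b)v]\|_T^2\to0$. The theorem follows from (\ref{LR}) and (\ref{lambda}), with $\Delta_T=T^{H-1}\cA(b)^*\int_0^TQ_t[1]\dd W_t$.

\subsection{Proof of Theorem~\ref{thm:nosym}}
The first claim follows from (\ref{add1}). For the second, fix $\alpha\in(\kappa,L]$ and a nonzero real function $g\in C_c^\infty(\{|x|<R/2\})$, and put $g_1=\partial_1g$. For small $\epsilon,\delta\ge0$, consider the drift
\[
-\alpha x+\{\epsilon g(x)+\delta(g_1(x)-c_\epsilon)\}\mathrm{e}_1,\qquad c_\epsilon:=\E[g_1(\bX_0^{\epsilon,0})],
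\]
where $\bX^{\epsilon,\delta}$ denotes its stationary solution. This drift belongs to the model $\Theta'$. By (\ref{LR}) and (\ref{add2}), the Kullback-Leibler divergence between the laws at $(\epsilon,0)$ and $(\epsilon,\delta)$ is $\lesssim\delta^2T$.

Dissipativity gives $|\bX^{\epsilon,0}-\bX^{0,0}|\lesssim\epsilon$ and $|\bX^{\epsilon,\delta}-\bX^{\epsilon,0}|\lesssim\delta$. By variation of constants,
\[
\bX_0^{\epsilon,\delta}-\bX_0^{\epsilon,0}=\delta\,\mathrm{e}_1\int_0^\infty e^{-\alpha t}\{g_1(\bX_{-t}^{0,0})-c_0\}\dd t+O(\delta(\epsilon+\delta)).
\]
The drift has stationary mean zero. So the first coordinate $\mathsf m_{\epsilon,\delta}$ of the mean satisfies $\alpha\mathsf m_{\epsilon,\delta}=\epsilon\E[g(\bX_0^{\epsilon,\delta})]+O(\delta^2)$, and
\[
\alpha(\mathsf m_{\epsilon,\delta}-\mathsf m_{\epsilon,0})=\epsilon\delta\int_0^\infty e^{-\alpha t}\,\mathrm{Cov}[g_1(\bX_0^{0,0}),g_1(\bX_t^{0,0})]\dd t+O(\epsilon^2\delta+\delta^2).
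\]
The integral is positive, since it equals the integral of $\alpha/(\alpha^2+\lambda^2)$ against a nonzero spectral measure. Fix a small $\epsilon>0$ and take $\delta=T^{-1/2}$. The two means differ by $\gtrsim T^{-1/2}$ while the divergence stays bounded. Le Cam's two-point bound gives the claim.

\subsection{Proof of Proposition~\ref{prop:add}}\label{ss:add}
The gain of $1/(2H)$ derivatives along a path of fBm is due to Catellier and Gubinelli \cite{CG}. To obtain it for $\bX$ over long times, we combine a martingale decomposition, as in \cite{ANPS}, with the freezing argument of \cite{FP}.

Fix $\nu'\in(\nu,2\nu-1)$. Let $\epsilon_0\in(0,1/3)$ be so small that $(1-\epsilon_0)(2\nu+1)-2\ge\nu'$, and let $m\ge(1+\nu')/\epsilon_0$ be an integer. Let $\mathsf p_s$ be the density of $\mathcal N(0,s^2I_d)$. For $N\ge1$, call a smooth function $g$ an \emph{$N$-wave} if
\[
\|\nabla^2g\|_\infty\le N^2,\qquad\|\mathsf p_s*\nabla g\|_\infty\le N(1+Ns)^{-m}\quad\text{for all }s>0 .
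\]
Put $k_N(r):=k(r)\{N(1+Nr^H)^{-m}+N^{-\nu'}\}$ for $r>0$, and $k_N(r):=0$ otherwise. The substitution $r=N^{-2\nu}r'$ gives
\begin{equation}\label{kN}
\|k_N\|_{L^1}\lesssim N^{-\nu},\qquad\|k_N\|_{L^{1/(1-H)}}\lesssim N^{1-\nu}.
\end{equation}

\begin{lemma}\label{lem:wave}
If $g$ is an $N$-wave, then $|\cD_{r,t}[g]|\lesssim k_N(t-r)$ almost surely. If moreover $g$ is supported in a ball of radius $1/N$, then $\E_{r-1}|\cD_{r,t}[g]|\lesssim N^{-d(1-3\epsilon_0)}k_N(t-r)$.
\end{lemma}
\begin{proof}
Let $\tau=\min\{(t-r)/2,N^{-2\nu(1-\epsilon_0)}\}$ and $y=\E_{t-\tau}\bX_t$. By (\ref{CO}),
\[
\bX_t=y+\int_{t-\tau}^t\omega(t-u)\dd Z_u+\int_{t-\tau}^t\E_u[Y_{u,t}]\dd Z_u .
\]
The first integral is Gaussian and independent of $\cG_{t-\tau}$, with standard deviation $\asymp\tau^H$. By (\ref{mall}), the second has conditional $L^2$ norm $\lesssim\tau^{1+H}$. Also, $D_r\bX_t$ differs from the $\cG_{t-\tau}$-measurable matrix $\omega(t-r)I_d+Y_{r,t-\tau}$ by $O(\tau k(t-r))$. Therefore
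\begin{equation}\label{freeze}
|\E_{t-\tau}[\nabla g(\bX_t)D_r\bX_t]|\lesssim k(t-r)\{N(1+N\tau^H)^{-m}+N^2\tau^{1+H}+N\tau\}.
\end{equation}
By the choice of $\epsilon_0$ and $m$, the right side is $\lesssim k_N(t-r)$. This proves the first claim.

For the second claim, let $x$ be the centre of the ball and put $s=N^{2\epsilon_0-1}$. The two stochastic integrals have brackets $\lesssim N^{2\epsilon_0-2}$, so $\PP_{t-\tau}[|\bX_t-y|>s]\lesssim\exp(-cN^{2\epsilon_0})$. On $\{|y-x|>2s\}$, the left side of (\ref{freeze}) is therefore $\lesssim Nk(t-r)\exp(-cN^{2\epsilon_0})$. By Lemma~\ref{lem:shift}(i), the complementary event satisfies
\[
\PP_{r-1}[|y-x|\le2s]\lesssim\PP_{r-1}[|\bX_t-x|\le3s]+\exp(-cN^{2\epsilon_0})\lesssim N^{-d(1-3\epsilon_0)}.
\]
Using (\ref{freeze}) on this event completes the proof.
\end{proof}

For $N\ge2$, the block $h_N$ is $C\|h_N\|_\infty$ times an $N$-wave \cite[Lemmas 2.1 and 2.4]{BCD}. By (\ref{CO}), the stochastic Fubini theorem and the Burkholder-Davis-Gundy (BDG) inequality,
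\[
\Big\|\int w(u)\{h_N(\bX_u)-\pi(h_N)\}\dd u\Big\|_p\lesssim\|h_N\|_\infty\Big\|\int|w(u)|k_N(u-\cdot)\dd u\Big\|_{L^2}.
\]
By Young's inequality and (\ref{kN}), the last norm is $\lesssim N^{-\nu}\|w\|_{L^2}$. If $|w|\le\ell_t$, then by (\ref{HLS}) and (\ref{kN}) it is $\lesssim N^{1-\nu}$. The block $h_1$ is treated in the same way, using $|\cD_{r,u}[h_1]|\lesssim\|\nabla h_1\|_\infty k(u-r)$. Sum over $N$, and pass from $\bX$ to $X$ by (\ref{contract}) and (\ref{Qtriv}). This gives (\ref{add1}) and (\ref{add2}).

\subsection{Proof of Proposition~\ref{prop:split}}
The argument is a version, for the SDE, of the fact that separated segments of fBm share only finite information \cite{NS}. Put $T_i=t_iT$. For $t\ge T_2$, write
\[
B_t-B_{T_2}=B_t^++\int_{T_2}^t\mathfrak m_u\dd u,\qquad\mathfrak m_u:=c_H(H-\tfrac12)\int_{-\infty}^{T_1}(u-r)^{H-3/2}\dd Z_r .
\]
Here $B^+$ depends only on the increments of $Z$ after $T_1$, and $\|\mathfrak m_u\|_2\lesssim T^{H-1}$. Enlarge every $\cG_t$ by a copy $\mathfrak m^*$ of $\mathfrak m$ that is independent of $Z$.

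After a time shift, $\widetilde X$ solves (\ref{SDE}) with the noise $B^++\int\mathfrak m^*+\int v$, where $v=\mathfrak m-\mathfrak m^*+v^0$. The process $v^0$ is adapted, vanishes after $T_2+1$, and satisfies $|v^0|\lesssim|X_{T_2}-x_0|$. So the norm of $v$ in $L^{1/(1-H)}[T_2,T_3]$ is bounded by a $\cG_{T_2}$-measurable variable $\Xi$ with $\E[\Xi]\lesssim T^{1-H}T^{H-1}+1\lesssim1$.

Let $\mathbb Q$ be the Girsanov measure that absorbs $\int v$ into $B^+$. It agrees with $\PP$ on $\cG_{T_2}$. Under $\mathbb Q$, the noise of $\widetilde X$ is an fBm independent of $\cF_{T_1}$. Hence $F=\{\widetilde X\in E_{\theta,T}(\iota)\}$ satisfies $\mathbb Q[F]\to0$. By (\ref{HLS}) and the Cauchy-Schwarz inequality,
\[
\PP[F]\le\PP[\Xi>M]+e^{CM^2}\mathbb Q[F]^{1/2}\quad\text{for every }M>0 .
\]
Let $T\to\infty$ and then $M\to\infty$.

\subsection{Proof of Proposition~\ref{prop:init}}
Define $\delta$ by $\delta^{-d/(\beta-1)}=T\delta^2$. Let $\Theta_T$ be the product of a $T^{-1}$-net of $\{|\mu|\le R\}$ and a $\delta$-net of $\Sigma$ for the Lipschitz metric. By the entropy bound for H\"older balls \cite[Theorem 2.7.1]{vdVW}, we can take $\log|\Theta_T|\lesssim T\delta^2$. Let $\widehat\theta=(\widehat\mu,\widehat b)$ maximize the likelihood over $\Theta_T$.

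Write $\mathcal L(\theta')$ for the log-likelihood ratio of $\theta'$ against $\theta$, and put $\mathcal V(\theta')=\|Q[a_{\theta'}-a_\theta]\|_T^2$. By (\ref{add2}) and (\ref{Qtriv}), the net point $\theta^\circ$ nearest to $\theta$ has $\E[\mathcal V(\theta^\circ)]\lesssim T\delta^2$. So $\mathcal L(\widehat\theta)\ge\mathcal L(\theta^\circ)\ge-T\delta$ w.h.p. For each $\theta'$, formula (\ref{LR}) gives $\E\exp(\mathcal L(\theta')/2+\mathcal V(\theta')/8)\le1$, and hence
\[
\PP[\mathcal L(\theta')\ge-T\delta,\ \mathcal V(\theta')\ge8T\delta]\le e^{-T\delta/2}.
\]
A union bound shows that $\mathcal V(\widehat\theta)\le8T\delta$ w.h.p.

Let $h=a_{\widehat\theta}-a_\theta$. Using (\ref{inv}) with $\tau=\delta$, we get
\begin{align*}
\frac1T\int_2^{T-1}|h(X_u)|\dd u&\lesssim\delta^{H-1/2}\Big(\frac{\mathcal V(\widehat\theta)}T\Big)^{1/2}+\frac1T\int_2^{T-1}\!\!\int\eta_u(t)|X_t-X_u|\dd t\dd u\\
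&=O_\PP(\delta^H).
\end{align*}
For a fixed $g$ with $\Lip(g)\lesssim1$, the variable $\int_2^{T-1}\{g(\bX_u)-\pi(g)\}\dd u$ is sub-Gaussian with variance proxy $\lesssim T$, by (\ref{mall}), (\ref{CO}) and smoothing of $g$. It exceeds $T\delta^{1/2}$ in absolute value with probability at most $2e^{-cT\delta}$. A second union bound, over $g=|a_{\theta'}-a_\theta|$ with $\theta'\in\Theta_T$, and (\ref{contract}) give $\pi(|h|)=O_\PP(\delta^H)$.

Since $h$ is Lipschitz, Lemma~\ref{lem:shift}(ii) gives $\sup_{|x|\le2R+1}|h(x)|^{2d+1}\lesssim\pi(|h|)$. Dissipativity gives $\kappa|\widehat\mu-\mu|\le|h(\mu)|$. Thus $\sup_{|x|\le R+1}|\widehat b-b|$ is w.h.p.\ bounded by a negative power of $T$. The values on $R\le|x|\le R+1$ control the linear part of $\widehat b-b$. Interpolation with the $C^\beta$ bound then controls the gradient of the remaining part, which proves the claim.

\subsection{Proof of Proposition~\ref{prop:newton}}
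It suffices to prove the bounds for small $\epsilon$ with $T^{C\epsilon}$ in place of $T^\epsilon$. Here and below, $C$ in such an exponent depends only on $H$ and $d$, and $T$ is large.

Write $P=P_\theta^T$ and $P'=P_{\theta'}^T$, with expectations $E$ and $E'$. Put $h=a_\theta-a_{\theta'}$ and $q_t=Q_t[h]$. The process $W'=W+\int q\dd t$ is a $P'$-Wiener process, and it can be computed from $X$ and $\theta'$. The function $h$ differs from $(b-b')(\cdot-\mu)$ by $O(|\mu-\mu'|)$ uniformly. So (\ref{hyp}), (\ref{add2}) and (\ref{Qtriv}) give, under $P$,
\begin{equation}\label{qbound}
\|Q_t[h(X)\one_{[0,u]}]\|_p\lesssim\gamma+(1+t)^{-1},\qquad0\le u\le t\le T .
\end{equation}

Let $\Phi$ be a smooth even probability density supported in $\{|x|\le1/2\}$, and let $\Phi_N=N^d\Phi(N\cdot)$. For dyadic $N\le N_T$ and $|x|\le R+2$, put
\[
\psi:=\tfrac12\{\Phi_N(\cdot-\mu'-x)-\Phi_N(\cdot-\mu'+x)\}.
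\]
Then $\int\psi=0$, and by oddness
\begin{equation}\label{psih}
\int\psi h=\Phi_N*(b-b')(x)+O(T^{-1/2}).
\end{equation}
We estimate $\int\psi h$ on each block $[n,n+1]\subset[T/2,T]$, $n\in\mathbb N$, and then average.

\medskip\noindent\underline{Step 1: good blocks.}
Put $M=\log\log T$. For $t\in[n,n+1]$, let
\[
y_t:=X_n+\int_0^n\{K(t,r)-K(n,r)\}\dd W'_r,
\]
so that $X_t=y_t+\int_n^ta_{\theta'}(X_r)\dd r+\int_n^tK(t,r)\dd W'_r$. Call the block \emph{good} if $\sup_t|y_t|\le M$ and $\|\dot y\|_{L^2[n+1/4,n+1]}\le M$. This is an observable event in $\cF_n$.

Both quantities have $P$-expectation $\lesssim1$. To see this, write $\mathrm{d}W'=\mathrm{d}W+q\dd r$. The part of $y_t-X_n$ coming from $W$ is $E[B_t-B_n|\cF_n]$, and its derivative is controlled by (\ref{K}). For the part coming from $q$, use (\ref{qbound}), (\ref{K}) and the resulting bound $|K(t,r)-K(n,r)|\lesssim k(n-r)$. By Markov's inequality, at least half of the blocks are good w.h.p.

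Let $\Omega_n\in\cF_n$ be the event that the block is good and $\int_n^{n+1}|Q_t[h(X)\one_{[0,n]}]|^2\dd t\le1$. By (\ref{qbound}) with large $p$, the last inequality holds for all blocks w.h.p. In Steps 2--4, all probabilities, expectations and norms are conditional on $\cF_n$. The statistics are defined on good blocks, and the bounds are asserted on $\Omega_n$.

\medskip\noindent\underline{Step 2: steering to a point $z$.}
Let $\varsigma$ be the minimum of $n+1$ and the first time after $n$ at which $|X|\ge4M$. Let $\phi$ equal $0$ on $[n,n+1/4]$ and $1$ on $[n+1/2,n+1]$, and be linear in between. For $|z|\le2M$, put
\[
U_t^z:=X_t-(1-\phi_t)y_t-\phi_tz=\int_n^tK(t,r)\{\mathrm{d}W'_r+Q_r[v^z]\dd r\},
\]
where $v^z:=\one_{[n,n+1]}\{\frac{\mathrm d}{\mathrm dt}(\phi(y-z))+a_{\theta'}(X)\}$. Let $P^z=\mathcal E^z\cdot P'$ be the Girsanov measure under which $W'+\int_n^{\cdot\wedge\varsigma}Q_r[v^z]\dd r$ is a Wiener process on the block. Let $U$ be the integral of $K$ over the block against this Wiener process. Under $P^z$, the process $U$ is Gaussian, its law does not depend on $z$, and it agrees with $U^z$ up to time $\varsigma$.

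Let $\mathcal U$ be the set of paths on the block that start at zero and have $(H-\epsilon)$-H\"older constant at most $M$. The increments of $U$ have smaller variance than those of $B$, so $p_n:=P^z[U\in\mathcal U]\ge1/2$. If $U$ or $U^z$ lies in $\mathcal U$, then $|X|\le3M$ up to $\varsigma$. In that case $\varsigma=n+1$, $U^z=U$, and $X=z+U$ on $[n+1/2,n+1]$.

The norms of $Q[v^z]$ and $q$ in $L^2[n,\varsigma]$ are $\lesssim M$. Consequently, the densities of $P$, $P'$ and $P^z$ with respect to one another on $\cF_\varsigma$ have moments of any fixed order bounded by $e^{O(M^2)}=T^{o(1)}$.

\medskip\noindent\underline{Step 3: a weight that reproduces $\int\psi h$.}
Take $\tau=(NT^\epsilon)^{-1/(H-\epsilon)}$ in (\ref{inv}), and fix an integer $l>1/\epsilon$. For $u\in[n+1/2,n+3/4]$, define
\[
\mathsf A_ug:=\int\eta_u(t)\,g(\cdot-X_t+X_u)\dd t,\qquad\psi_u:=\sum_{i=0}^{l-1}(1-\mathsf A_u)^i\psi,
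\]
\[
\Psi_u:=p_n^{-1}\psi_u(X_u)\int_{|z|\le2M}\mathcal E^z\one\{U^z\in\mathcal U\}\dd z .
\]
We have $\int\psi_u=0$, $\|\psi_u\|_{L^p}\le2^l\|\psi\|_{L^p}$ and $\mathsf A_u\psi_u=\psi-(1-\mathsf A_u)^l\psi$. On $\{U^z\in\mathcal U\}$, the function $\psi_u$ depends on $U$ only, and the shifts in $\mathsf A_u$ are at most $M/(NT^\epsilon)$. On this event, $\psi_u$ and $\mathsf A_u\psi_u$ are therefore supported in a fixed bounded set, and
\[
\|(1-\mathsf A_u)^l\psi\|_{L^1}\lesssim(MT^{-\epsilon})^l\le T^{-1}.
\]

For a functional $F$ of the path on $[n+1/2,n+1]$, Step 2 gives
\[
E'[\Psi_uF(X)]=\E\Big[\int_{\R^d}\psi_u(z+U_u)F(z+U)\dd z\ \Big|\ U\in\mathcal U\Big].
\]
The restriction $|z|\le2M$ has been dropped because of the support of $\psi_u$. For $F=1$, the inner integral vanishes. For $F=\int\eta_u(t)h(X_t)\dd t$, it equals $\int h\,\mathsf A_u\psi_u=\int\psi h+O(1/T)$. Now rewrite this $F$ by (\ref{inv}). The integral over $[0,n]$ is $\cF_n$-measurable, and it drops out because $E'[\Psi_u]=0$. Thus $E'[\Psi_u\int_n^{n+1}\Lambda_u(t)q_t\dd t]=\int\psi h+O(1/T)$. Define the statistics
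\[
\Gamma_t:=4\int_{n+1/2}^{n+3/4}\Lambda_u(t)E'[\Psi_u|\cF_t]\dd u,\qquad S_n:=\int_n^{n+1}\Gamma_t\dd W'_t .
\]
They depend only on $X$ and $\theta'$. They are $\cF_\varsigma$-measurable, and $\Gamma_t=0$ for $t>\varsigma$. Since $q$ is adapted,
\begin{equation}\label{repro}
\int_n^{n+1}E'[\Gamma_tq_t]\dd t=\int\psi h+O(1/T).
\end{equation}

\medskip\noindent\underline{Step 4: moments and bias.}
Let $p\ge1$ and $s>1$. Apply Jensen's inequality in $z$, and then H\"older's inequality for $\mathrm{d}z\,P^z$. This gives
\[
E'|\Psi_u|^p\le T^{o(1)}\Big(\E\Big[\one\{U\in\mathcal U\}\int|\psi_u(z+U_u)|^{ps}\dd z\Big]\Big)^{1/s}\le T^{o(1)}\|\psi\|_{L^{ps}}^p .
\]
We have $\|\psi\|_{L^{ps}}\lesssim N^{d(1-1/(ps))}$, and $\int|\Lambda_u(t)|\dd u\lesssim\tau^{H-1/2}\le T^{C\epsilon}N^{\nu-1}$ by (\ref{inv}). Taking $s$ close to one, we obtain
\begin{equation}\label{Gmom}
\sup_t\|\Gamma_t\|_p\le T^{C\epsilon}N^{\nu-1+d(1-1/p)}
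\end{equation}
under $P'$. By BDG, $\|S_n\|_p$ obeys the same bound for $p\ge2$. Both bounds also hold under $P$, by H\"older's inequality with a slightly larger $p$ and the end of Step 2.

Let $\mathcal E_t$ be the density of $P'$ with respect to $P$ on $\cF_{t\wedge\varsigma}$. It satisfies $\mathcal E_t=1-\int_n^{t\wedge\varsigma}\mathcal E_r\langle q_r,\mathrm{d}W_r\rangle$. Since $E[S_n]=\int E[\Gamma_tq_t]\dd t$, identity (\ref{repro}) gives
\[
E[S_n]-\int\psi h=\int_n^{n+1}E[\Gamma_tq_t(1-\mathcal E_t)]\dd t+O(1/T).
\]
Fix $p\ge1/\epsilon$ and put $\mathcal R_n:=(E\int_n^{n+1}|q_t|^{4p}\dd t)^{1/(4p)}$. By BDG, $\|1-\mathcal E_t\|_{2p}\le T^{o(1)}\mathcal R_n$. H\"older's inequality and (\ref{Gmom}) with exponent $p/(p-1)$ now give
\begin{equation}\label{bias}
\Big|E[S_n]-\int\psi h\Big|\le T^{C\epsilon}N^{\nu-1}\mathcal R_n^2+O(1/T).
\end{equation}
The variable $\mathcal R_n$ does not depend on $(N,x)$. By (\ref{qbound}), the unconditional mean of $\mathcal R_n^2$ is $\lesssim\gamma^2$.

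\medskip\noindent\underline{Step 5: the estimator.}
Rosenthal's inequality for martingales \cite[Theorem 2.12]{HH}, Step 4 and $N^d\le T$ give, for every $p\ge2$,
\[
\Big\|\sum_n\one_{\Omega_n}(S_n-E[S_n|\cF_n])\Big\|_p\le T^{C\epsilon}N^{\nu-1+d/2}T^{1/2}.
\]
Let $\bar S(N,x)$ be the average of $S_n$ over the good blocks. Let $N\le N_T$ be dyadic, and let $x$ run through a $T^{-1}$-net of $\{|x|\le R+2\}$. Combine the last bound for large $p$ with Step 1, (\ref{bias}) and (\ref{psih}). W.h.p., for all these $(N,x)$ at once,
\[
|\bar S(N,x)-\Phi_N*(b-b')(x)|\le\delta_N:=T^{C\epsilon}N^{\nu-1}(N^{d/2}T^{-1/2}+\gamma^2).
\]
Let $\widehat b$ be the first element of a fixed dense sequence in $\Sigma$ that satisfies these inequalities in place of $b$, with $2\delta_N$ in place of $\delta_N$. If there is none, take the first element of the sequence. Then w.h.p.\ $|\Phi_N*(\widehat b-b)|\lesssim\delta_N$ on $\{|x|\le R+2\}$.

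Write $(\widehat b-b)(x)=-A_0x+g(x)$, where $g$ vanishes for $|x|\ge R$. Convolution with $\Phi_N$ preserves linear maps. Taking $N=1$ and $|x|=R+1$ gives $\|A_0\|_{\mathrm{op}}\lesssim\delta_1$, and hence $\|\Phi_N*g\|_\infty\lesssim\delta_N$. The Fourier transform of $\Phi$ is at least $\cos1$ on $\{|\xi|\le2\}$. It follows that $\|g_N\|_\infty\lesssim\delta_N$ for $N\le N_T$. For $N>N_T$, we use $\|g_N\|_\infty\lesssim N^{-\beta}$. Thus, for $s\in\{\nu-1,\nu\}$,
\[
[\widehat b-b]_s\lesssim\sum_{N\le N_T}N^{-s}\delta_N+N_T^{-\beta-s}.
\]
Summing over dyadic $N$ and using (\ref{NT}) gives both claims.

\subsection{Proof of Proposition~\ref{prop:imit}}\label{ss:imit}
We take $\xi_j$ proportional to the martingale part of $\int\psi_j(\bX_t)\dd t$. Then $\psi_\xi(\bX_t)$ acquires a positive mean from the interaction of the path with itself near time $t$. We normalize this mean to one and bound the fluctuations.

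Use Section~\ref{ss:add} with $\epsilon_0\le\epsilon/3$, and put $d'=d(1-3\epsilon_0)$. Let $\varphi$ be the $m$-th power of the Laplacian applied to a nonzero element of $C_c^\infty(\{|x|<1/2\})$. Moving derivatives onto $\mathsf p_s$ shows that $\psi_\xi$ is a bounded multiple of an $N$-wave whenever $\max_j|\xi_j|\le1$. The same holds for each single bump. Apply Lemma~\ref{lem:wave} to all sign vectors $\xi$ and to the single bumps. We get
\begin{equation}\label{l1}
\sum_j|\cD_{r,u}[\psi_j]|\lesssim k_N(u-r),\qquad\E_{r-1}|\cD_{r,u}[\psi_j]|\lesssim N^{-d'}k_N(u-r).
\end{equation}
Note that $\pi(\psi_j)=0$ by symmetry. Put
\[
G_r^j:=\int_r^\infty\cD_{r,u}[\psi_j]\dd u,\qquad V:=\sum_j\E|G_0^j|^2 .
\]
The process $G$ is stationary, and $\sum_j|G_r^j|\lesssim N^{-\nu}$ by (\ref{kN}).

\medskip\noindent\underline{Step 1: $V\asymp N^{-2\nu}$.}
Only the lower bound needs proof. Let $\tau=N^{-2\nu}$, $\mathcal K(x,x')=\sum_j\psi_j(x)\psi_j(x')$ and $\mathsf c(t)=\E[\mathcal K(\bX_0,\bX_t)]$. By (\ref{CO}) and stationarity, for $t\ge0$,
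\[
\mathsf c(t)=\sum_j\int_0^\infty\E\langle\cD_{0,r}[\psi_j],\cD_{0,r+t}[\psi_j]\rangle\dd r,\qquad\text{so}\qquad V=2\int_0^\infty\mathsf c(t)\dd t .
\]
By (\ref{l1}), there is $c>0$ such that for every $s_0\ge1$,
\begin{equation}\label{tail}
\int_{s_0\tau}^\infty|\mathsf c(t)|\dd t\lesssim\|k_N\|_{L^1}\int_{s_0\tau}^\infty k_N(r)\dd r\lesssim\tau(s_0^{-c}+N^{\nu-\nu'}).
\end{equation}

Now let $t=s\tau$ with $s\le s_0$. Put $\chi_2(x)=\chi(x)^2+\chi(-x)^2$ and $\varphi_2(x)=\int\varphi(y)\varphi(y+x)\dd y$. The kernel $\mathcal K$ is bounded. If $|x-x'|$ is less than a fixed constant, the average of $\mathcal K(x+z,x'+z)$ over $z\in[0,1/N]^d$ is
\[
\chi_2(x)\varphi_2(N(x'-x))+O(1/N).
\]
By Lemma~\ref{lem:shift}(iii), this averaging changes $\mathsf c(t)$ by $O(1/N)$. Also, $N\|\bX_t-\bX_0-B_t\|_2\lesssim Nt\to0$. Hence $\mathsf c(t)=\E[\chi_2(\bX_0)\varphi_2(NB_t)]+o(1)$.

Next, $\|\bX_0-\bX_{-\sqrt\tau}\|_2\to0$ and $N\|\E_{-\sqrt\tau}B_t\|_2\lesssim Nt\tau^{(H-1)/2}\to0$. The variable $B_t-\E_{-\sqrt\tau}B_t$ is independent of $\bX_{-\sqrt\tau}$. By self-similarity,
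\[
\mathsf c(s\tau)=\pi(\chi_2)\,\E[\varphi_2(B_s)]+o(1)\quad\text{uniformly in }s\le s_0 .
\]
Here $\pi(\chi_2)\gtrsim1$ by Lemma~\ref{lem:shift}(ii). Moreover, $\E[\varphi_2(B_s)]>0$ for all $s$, because the Fourier transform of $\varphi_2$ is nonnegative and nonzero. So $\varliminf\tau^{-1}\int_0^{s_0\tau}\mathsf c(t)\dd t$ is bounded below by a positive constant independent of $s_0\ge1$. Choosing $s_0$ large in (\ref{tail}) proves $V\gtrsim\tau$.

\medskip\noindent\underline{Step 2: choice of $\xi$.}
Put $M_r^j:=\int_{-\infty}^r\one_{[-T,T]}(u)G_u^j\dd Z_u$ and $\xi:=M_T/V$. This vector is not observable, but any random vector gives an upper bound for the minimum. By Step 1 and (\ref{NT}),
\begin{equation}\label{xinorm}
N^{2\beta}\E|\xi|^2=2TN^{2\beta}/V\lesssim T^{1+2\rho}.
\end{equation}
By (\ref{Qtriv}), $\|Q[\psi_\xi(X)-\psi_\xi(\bX)]\|_T^2\lesssim N^2|\xi|^2|x_0-\bX_0|^2=O_\PP(T^{1+2\rho})$. So it remains to prove that
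\begin{equation}\label{goal}
\E|Q_t[\psi_\xi(\bX)-1]|^2\lesssim T^{2\rho+\epsilon}\quad\text{for }t\le T .
\end{equation}

Fix $t$. By (\ref{CO}), $Q_t[\psi_j(\bX)]=\widetilde M_T^j$, where
\[
\widetilde M_r^j:=\int_{-\infty}^r\widetilde G_u^j\dd Z_u,\qquad\widetilde G_r^j:=\int_r^\infty\ell_t(u)\cD_{r,u}[\psi_j]\dd u .
\]
It\^o's product rule gives
\begin{equation}\label{ito}
VQ_t[\psi_\xi(\bX)]=\int_{-T}^T\sum_jM_r^j\widetilde G_r^j\dd Z_r+\int_{-T}^T\sum_j\widetilde M_r^jG_r^j\dd Z_r+Q_t[F],
\end{equation}
where $F_u:=\int_{-T}^u\sum_j\langle G_r^j,\cD_{r,u}[\psi_j]\rangle\dd r$.

\medskip\noindent\underline{Step 3: the stochastic integrals.}
Put $g(r)=\int\ell_t(u)k_N(u-r)\dd u$. By (\ref{HLS}) and (\ref{kN}), $\int g^2\lesssim N^{2-2\nu}$. By (\ref{l1}), $\sum_j|\widetilde G_r^j|\lesssim g(r)$ and $\E_{r-1}|\widetilde G_r^j|\lesssim N^{-d'}g(r)$. Apply the Cauchy-Schwarz inequality and split $M_r$ at time $r-1$:
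\begin{align*}
\E\Big|\sum_jM_r^j\widetilde G_r^j\Big|^2&\lesssim g(r)\,\E\sum_j|M_r^j|^2|\widetilde G_r^j|\\
&\lesssim g(r)^2\big\{N^{-d'}\E|M_{r-1}|^2+\E|M_r-M_{r-1}|^2\big\}.
\end{align*}
The expression in braces is $\lesssim V(TN^{-d'}+1)$. In the same way,
\[
\E\Big|\sum_j\widetilde M_r^jG_r^j\Big|^2\lesssim N^{-2\nu}\big\{N^{-d'}\E|\widetilde M_{r-1}|^2+\E|\widetilde M_r-\widetilde M_{r-1}|^2\big\}.
\]
Both $\E|\widetilde M_{r-1}|^2$ and $\int\E|\widetilde M_r-\widetilde M_{r-1}|^2\dd r$ are at most $\E|\widetilde M_T|^2\lesssim\int g^2$. Hence each stochastic integral in (\ref{ito}) has second moment
\[
\lesssim N^{2-4\nu}\,TN^{-d'}\lesssim V^2N^{2\bb+3d\epsilon_0}\le V^2T^{2\rho+\epsilon},
\]
where we used (\ref{NT}).

\medskip\noindent\underline{Step 4: the bracket term.}
By (\ref{l1}) and Step 1, $|F_u|\lesssim V$. By stationarity, for $u\ge0$,
\[
|\E[F_u]-V|\lesssim N^{-\nu}\int_T^\infty k_N(r)\dd r\lesssim VT^{H-1/2}.
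\]
So (\ref{Qtriv}) gives $|\E Q_t[F]-VQ_t[1]|\lesssim V$.

To bound the variance, we differentiate the equation for $\bX$ twice. For $s<r<u$, dissipativity and $\|\nabla^2b\|_\infty\le N$ give
\[
|D_sD_r\bX_u|\lesssim N\int_r^ue^{-\kappa(u-v)}k(v-s)k(v-r)\dd v\lesssim Nk(r-s)k(u-r).
\]
Therefore $|D_s\cD_{r,u}[\psi_j]|\lesssim N^2k(r-s)k(u-r)$ and $|D_sG_r^j|\lesssim N^2k(r-s)$. Both derivatives vanish for $s>r$. Together with (\ref{l1}), this gives
\[
|D_sF_u|\lesssim N^2\int_s^uk(r-s)\{k_N(u-r)+N^{-\nu}k(u-r)\}\dd r .
\]
The right side is a function of $u-s$ with $L^1$ norm $\lesssim N^{2-\nu}$.

Let $t_0=N^{4+2\nu}$ and split the integral $Q_t[F]$ at $u=t-t_0$. On $\{u>t-t_0\}$, use $|F_u|\lesssim V$. On $\{u\le t-t_0\}$, the kernel $\ell_t$ has $L^2$ norm $\lesssim t_0^{-H}$, and we use the Gaussian Poincar\'e inequality and Young's inequality. We obtain
\[
V^{-1}\mathrm{Var}[Q_t[F]]^{1/2}\lesssim t_0^{1/2-H}+N^{2+\nu}t_0^{-H}=2N^{\nu+1-4H}\lesssim N^{\bb}=T^\rho .
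\]
Steps 3 and 4 and (\ref{ito}) prove (\ref{goal}). Together with (\ref{xinorm}), this proves the proposition.

\end{document}
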